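# A Short Proof of the Consistency of Random Forests with Missing Entries

Claude

*Autonomous unpublished manuscript*

## Abstract

The random forest of Gómez-Méndez and Joly assigns incomplete observations to cells by maximizing the CART criterion. Their main theorem states that it is consistent for additive models with entries missing completely at random, provided that the minimum cell size tends to infinity. Taken literally, this is false. The maximum cell size must also be negligible compared with the sample size. Complete observations must occur as well, which is automatic when entries go missing independently. We prove the theorem with these two points made explicit, and show by counterexamples that neither can be dropped. The proof consists of a bound on the training error and a count of trees. It allows the minimum cell size to grow arbitrarily slowly.

## 1 Introduction

Random forests (Breiman, 2001) are often applied to data sets with blank entries. One can fill in the blanks beforehand, as in MissForest (Stekhoven and Bühlmann, 2012), or let the splitting rule handle them (Twala, Jones, and Hand, 2008). Gómez-Méndez and Joly (2020) take the second route: they optimize jointly over the cut and over the destination of each observation whose splitting variable is missing. Their consistency theorem, which is also Theorem 1 of Gómez Méndez (2021), is the subject of this paper.

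The only earlier proof we know of is theirs. Following Scornet, Biau, and Vert (2015), it aims to show that the regression function becomes flat on the final cells. It introduces a population criterion with randomized assignations, studies limits of nested cells, compares the empirical and population criteria, and then compares the tree with an estimator that sees the hidden entries. We need none of these steps.

We work instead with the training error, as Klusowski and Tian (2024) do for complete data. We take from them the idea of bounding this error through the correlation between residuals and threshold functions. What we add is that *any set of observations missing in a given direction is as available to the algorithm as a threshold set*. The tree therefore fits the noise of the incomplete observations as well as the additive signal. Its total training error falls to the noise level of the complete observations alone, and this forces consistency.

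The passage from training error to prediction error uses a subexponential count of partitions, as in Lugosi and Nobel (1996) and Nobel (1996). The usual bound $(pN)^t$ for trees with $t$ leaves on $N$ points (e.g. Xu, Ghosh, and Tan, 2026, Lemma 2.1) would require cells of more than logarithmic size. We avoid this by recording cell sizes instead of cut positions, a device that is classical on the real line. Some growth of the cells is to be expected, since deep forests with a fixed node size can be inconsistent even with complete data (Chetverikov, Shaikh, and Wilhelm, 2026).

The original statement needs a correction. It allows the minimum cell size to be half the sample size, in which case each tree makes at most one cut. We prove the theorem for exactly those parameter sequences for which it is true.

Section 2 describes the algorithm, Section 3 states the result, and Section 4 proves it. Section 5 contains the counterexamples, which play no part in the proof.

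## 2 Random Forests with Missing Values

**Regression framework.** The training set $\mathcal D_n$ consists of $n$ independent copies of $Z=(\mathbf X,Y,\mathbf M)$, with $\mathbf X\in[0,1]^p$, $Y\in\mathbb R$ and $\mathbf M\in\{0,1\}^p$. The entry $\mathbf X^{(h)}$ is hidden from the algorithm when $\mathbf M^{(h)}=1$. The target is $m(\mathbf x)=\mathbb E[Y\mid \mathbf X=\mathbf x]$. We write

$$C=\mathbb 1_{\mathbf M=0},\qquad \pi_n=\mathbb E\,C$$

for the indicator and the probability that an observation is complete.

**Parameters.** The number of trees $M$ and the number of candidate directions $\texttt{mtry}\in\{1,\dots,p\}$ are fixed. The minimum cell size $q_n\ge1$, the parameter $\nu_n=\texttt{nodesize}$ and the subsample size $a=a_n$ satisfy

$$2q_n-1\le \nu_n\le a_n\le n .$$

Each tree selects $a$ observations uniformly, with or without replacement. We relabel them $Z_1,\dots,Z_a$, counting repetitions separately.

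**Cuts and assignations.** A node is a box $A$ together with a set $I(A)$ of indices. This set has $\widehat N(A)$ elements and mean response $\widehat Y_A$. The root is $[0,1]^p$ with all the indices.

A split consists of a cut $d=(h,z)$ and an assignation $w$. The cut divides $A$ into $A_L=\{\mathbf x\in A:\mathbf x^{(h)}<z\}$ and $A_R=A\setminus A_L$, where $z$ ranges over the closed $h$-th side of $A$. Observations whose $h$-th entry is visible follow the cut. Each of the others goes left or right as $w$ prescribes. As in the original algorithm, all the visible entries may fall on the same side. The split is *admissible* if each child receives at least $q_n$ observations.

The CART criterion is

$$L_n(A,d,w)=\frac{\widehat N(A_L)\widehat N(A_R)}{\widehat N(A)^2}\big(\widehat Y_{A_L}-\widehat Y_{A_R}\big)^2. \tag{1}$$

With $T=\sum_{i\in I(A_L)}(Y_i-\widehat Y_A)$, the split lowers the residual sum of squares by

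$$\widehat N(A)\,L_n(A,d,w)=\frac{T^2}{\widehat N(A_L)}+\frac{T^2}{\widehat N(A_R)}\ \ge\ \frac{T^2}{\widehat N(A)}. \tag{2}$$

**The forest.** A node with at most $\nu_n$ observations is final. At any other node, $\texttt{mtry}$ directions are drawn uniformly, and an admissible split maximizing (1) in these directions is performed. Ties are broken by a fixed rule depending only on the node and its data. Repeated observations can leave the drawn directions without an admissible split. In that case we draw again, and the node is final if no direction has one.

The tree estimator $m_n(\mathbf x;\Theta)$ equals $\widehat Y_A$ on each final cell $A$, where $\Theta$ collects the random choices. The forest $m_{M,n}$ is the average of $M$ trees with independent $\Theta_1,\dots,\Theta_M$.

## 3 Main Result

**Hypothesis 1 (H1).** *We have $Y=\sum_{j=1}^p m_j(\mathbf X^{(j)})+\varepsilon$ with continuous $m_1,\dots,m_p$. The input $\mathbf X$ is uniform on $[0,1]^p$, and $\varepsilon\sim\mathcal N(0,\sigma^2)$, $\sigma>0$, is independent of $\mathbf X$.*

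**Hypothesis 2 (H2).** *The vector $\mathbf M$, whose law may vary with $n$, is independent of $(\mathbf X,Y)$, and $\mathbb P[\mathbf M^{(h)}=1]\to c^{(h)}\in(0,1)$ for every $h$. Moreover, $\liminf_n\pi_n>0$.*

The first sentence of H2 is the original hypothesis that entries are missing completely at random (Rubin, 1976). The original does not spell out the joint law of the $\mathbf M^{(h)}$. If they are meant to be independent, the second sentence adds nothing, because $\pi_n\to\prod_h(1-c^{(h)})>0$. If arbitrary dependence is allowed, it cannot be omitted (Proposition 2).

**Theorem 1.** *Let H1 and H2 hold, and let $q_n\to\infty$ and $\nu_n/a_n\to0$. Then each tree, and hence the forest, is consistent in probability: for an independent, fully observed $\mathbf X$ and every $\xi>0$,*

$$\mathbb P\big[\,|m_{M,n}(\mathbf X)-m(\mathbf X)|>\xi\,\big]\to0 .$$

The condition $\nu_n/a_n\to0$ is absent from the original statement. Proposition 1 shows that the statement is false for every parameter sequence that violates it.

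## 4 Proof of Theorem 1

Consider one tree. Its training error is

$$R_n=\frac1a\sum_{A\text{ final}}\ \sum_{i\in I(A)}(Y_i-\widehat Y_A)^2 .$$

**Lemma 1.** *Under H1 and H2, if $\nu_n/a_n\to0$, then $\mathbb E R_n\le\pi_n\sigma^2+o(1)$.*

For a finite set $V$, let $\mathcal F_t$ be the class of functions $f:[0,1]^p\to V$ that are constant on the leaves of some axis-parallel tree with at most $t$ leaves.

**Lemma 2.** *Let $\ell(v,Z)$ be a bounded measurable function, and put $\ell_f(Z)=\ell(f(\mathbf X),Z)$. If $t_n\ge1$ and $t_n/a_n\to0$, then*

$$\mathbb E\sup_{f\in\mathcal F_{t_n}}\Big|\frac1a\sum_{i=1}^a\ell_f(Z_i)-\mathbb E\,\ell_f(Z)\Big|\to0 .$$

**Proof of Theorem 1.** Write $m_n=m_n(\cdot\,;\Theta)$ and fix $\eta>0$. Let $\tau$ denote clipping to $[-b,b]$, where $b\ge\sup|m|+1$ is so large that $\mathbb E(Y-\tau Y)^2\le\eta^2$. Round $\tau m_n$ to a fixed finite set $V\subset[-b,b]$, with error at most $\eta$, and call the result $f_n$. The tree has at most $a_n/q_n=o(a_n)$ leaves, so Lemma 2 applies to $f_n$ with $\ell(v,Z)=C(\tau Y-v)^2$.

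For a new observation $Z$, the variable $C$ is independent of $(\mathbf X,Y,f_n)$. Thus

$$\begin{aligned}
\pi_n\,\mathbb E\big(\tau Y-f_n(\mathbf X)\big)^2
&=\mathbb E\,\frac1a\sum_{i=1}^a C_i\big(\tau Y_i-f_n(\mathbf X_i)\big)^2+o(1)\\
&\le\big(\sqrt{\mathbb E R_n}+\eta\big)^2+o(1).
\end{aligned}$$

The inequality holds because $\tau$ is 1-Lipschitz and a complete observation is assigned to the cell that contains it. Apply Lemma 1 and divide by $\pi_n$. The triangle inequality in $L^2$ then gives

$$\sigma^2+\mathbb E\big(\tau m_n(\mathbf X)-m(\mathbf X)\big)^2
=\mathbb E\big(Y-\tau m_n(\mathbf X)\big)^2
\le\Big(\sigma+2\eta+\frac{\eta}{\sqrt{\pi_n}}\Big)^2+o(1).$$

By the choice of $b$, we have $\min(1,|m_n-m|)\le|\tau m_n-m|$. Letting $n\to\infty$ and then $\eta\to0$ yields $\mathbb E\min(1,|m_n(\mathbf X)-m(\mathbf X)|^2)\to0$. So each tree is consistent in probability, and so is the average of $M$ trees. ∎

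### 4.1 Proof of Lemma 1

For random vectors in $\mathbb R^a$, put $\langle u,v\rangle=\mathbb E\,\frac1a\sum_iu_iv_i$ and $\|u\|^2=\langle u,u\rangle$. Let *level $k$* consist of the nodes of depth $k$ and the final nodes of smaller depth. It has at most $2^k$ nodes. Let $r_k$ be the vector of residuals $Y_i-\widehat Y_A$ at this level, and let $\rho_k=\|r_k\|^2$. Splits never increase the sum of squares, so

$$\mathbb EY^2\ge\rho_0\ge\rho_1\ge\dots\ge\mathbb ER_n .$$

Call a set $S$ of indices, determined by $Z_1,\dots,Z_a$, *separable* if, for some direction $h$, either

- $S=\{i:\mathbf X_i^{(h)}<z\}$ for some $z\in[0,1]$, where hidden entries count with their true values, or
- every member of $S$ is missing in direction $h$.

In any node $A$, the set $S\cap I(A)$ is then the left part of a split in direction $h$, possibly an inadmissible one. Indeed, cut at the point of the side of $A$ nearest to $z$, taking $z=0$ in the second case, and assign the missing entries according to $S$.

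**Step 1.** We claim that every separable set satisfies

$$|\langle r_k,\mathbb 1_S\rangle|\le\sqrt{p\,(\rho_k-\rho_{k+1})}+\sqrt{\rho_0\,2^k\nu_n/a}. \tag{3}$$

The set $S$ divides each node $A$ of level $k$ into two parts, on which the residuals sum to $T_A$ and $-T_A$. The left side of (3) is at most $\mathbb E\,\frac1a\sum_A|T_A|$. Call $A$ *good* if both parts have more than $\nu_n$ elements.

At a good node this division is admissible, since $\nu_n\ge q_n$, and the node is not final. Given the sample and the first $k$ levels, direction $h$ is drawn there with probability at least $1/p$. By (2), the Cauchy–Schwarz inequality and $\sum_A\widehat N(A)=a$,

$$p\,(\rho_k-\rho_{k+1})\ \ge\ \mathbb E\,\frac1a\sum_{A\text{ good}}\frac{T_A^2}{\widehat N(A)}\ \ge\ \Big(\mathbb E\,\frac1a\sum_{A\text{ good}}|T_A|\Big)^2 .$$

At the other nodes, compute $|T_A|$ from the smaller part. These parts contain at most $2^k\nu_n$ indices in total. By Cauchy–Schwarz they contribute at most $\sqrt{\rho_k2^k\nu_n/a}$, which proves (3).

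Choose integers $K_n\to\infty$ with $2^{K_n}\nu_n/a_n\to0$. Some $k=k_n<K_n$ satisfies $\rho_k-\rho_{k+1}\le\mathbb EY^2/K_n$. For this $k$, the right side of (3) tends to zero.

**Step 2.** Fix $\eta>0$. By H1, there is a finite linear combination $g$ of the constant $1$ and functions $\mathbb 1_{\mathbf x^{(h)}<z}$ with $\sup|m-g|\le\eta$. Take also a measurable function $\varphi$ with finitely many values and $\mathbb E(\varepsilon-\varphi(\varepsilon))^2\le\eta^2$. Define

$$G_i=g(\mathbf X_i)+(1-C_i)\,\varphi(\varepsilon_i).$$

The vector $G$ is a constant plus a finite linear combination of indicators of separable sets, with coefficients not depending on $n$. To see this for the second term, group the incomplete observations by their first missing direction and by the value of $\varphi(\varepsilon_i)$. The residuals sum to zero in every node, so Step 1 gives $\langle r_k,G\rangle\to0$, and

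$$\rho_k=\langle r_k,Y\rangle=\langle r_k,Y-G\rangle+o(1)\le\tfrac12\rho_k+\tfrac12\|Y-G\|^2+o(1).$$

Finally,

$$Y_i-G_i=C_i\varepsilon_i+(m-g)(\mathbf X_i)+(1-C_i)\big(\varepsilon_i-\varphi(\varepsilon_i)\big),$$

and each $Z_i$ has the law of $Z$. Hence $\|Y-G\|\le\sigma\sqrt{\pi_n}+2\eta$, and

$$\mathbb ER_n\le\rho_k\le(\sigma\sqrt{\pi_n}+2\eta)^2+o(1).$$

As $\eta$ is arbitrary, the lemma follows. ∎

### 4.2 Proof of Lemma 2

Fix $N$ points of $[0,1]^p$, not necessarily distinct. For $f\in\mathcal F_t$, record two things:

1. the nodes of its tree in depth-first order, writing the direction of each internal node and the value of each leaf;
2. the number of points in each leaf.

The first record is a word of length less than $2t$ in $p+|V|$ letters, and it determines the shape of the tree. The second gives the size of every left child. Working down from the root, a direction and the size of the left child determine which points go left. The records therefore determine $f$ on the $N$ points. The number of possible vectors of values is at most

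$$\Gamma=(p+|V|)^{2t}\binom{N+t}{t}\le\Big[e\,(p+|V|)^2\Big(1+\frac Nt\Big)\Big]^t .$$

We use the standard Vapnik–Chervonenkis inequality in expectation (Boucheron, Bousquet, and Lugosi, 2005, Section 3). If a class of functions $\psi$ with $|\psi|\le B$ takes at most $\Gamma$ vectors of values on any $N$ points, then any i.i.d. variables $W_1,\dots,W_N$ satisfy

$$\mathbb E\sup_\psi\Big|\frac1N\sum_{i=1}^N\psi(W_i)-\mathbb E\psi(W_1)\Big|\le2B\sqrt{\frac{2\log(2\Gamma)}N}. \tag{4}$$

For the class $\{\ell_f:f\in\mathcal F_t\}$, the right side tends to zero with $t/N$. Without replacement, the selected observations are i.i.d., and we take $N=a_n$. With replacement, we apply (4) twice: to the selected observations conditionally on $\mathcal D_n$, with $N=a_n$, and to $\mathcal D_n$ itself, with $N=n\ge a_n$. ∎

### 4.3 Remarks

The proof is now complete. We note two extensions.

**Weaker assumptions.** We used neither the uniformity of $\mathbf X$ nor the normality of $\varepsilon$. Any law on the cube and any independent centered noise of finite variance will do.

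Also, $q_n\to\infty$ served only to bound the number of leaves. Suppose instead that the tree is grown level by level and stopped at $t_n$ leaves, with $t_n\to\infty$ and $a_n/t_n\to\infty$. Taking $2^{K_n}\le t_n$ in Step 1 proves consistency even for $q_n=\nu_n=1$. Gómez-Méndez and Joly (2020, Section 3.2) anticipated a result of this kind.

**A growing number of trees.** Under the assumptions of Theorem 1, the convergence also holds in $L^2$, uniformly in $M$.

Let $u\ge1$ and consider the final cells with $|\widehat Y_A|>u$. By Jensen's inequality, they hold on average at most $a\,\mathbb EY^{12}/u^{12}$ observations. Outside an event of probability $O(u^{-3})$, they therefore hold at most $au^{-9}$ observations, and their number is $s\le au^{-9}$. If $s\ge1$, the indicator of their union belongs to $\mathcal F_{(2p+1)s}$ with $V=\{0,1\}$: keep the $s-1$ cuts that separate these cells, then carve out each cell with at most $2p$ cuts.

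The bound (4) is $O((t/N)^{1/3})$ for bounded $t/N$. Applied as in Lemma 2 with $\ell(v,Z)=Cv$, it gives

$$\pi_n\,\mathbb P\big[|m_n(\mathbf X;\Theta)|>u\big]=O(u^{-3})$$

uniformly in $n$. So the variables $m_n(\mathbf X;\Theta)^2$ are uniformly integrable, and each tree converges in $L^2$. By Jensen's inequality, the mean squared error of the forest is at most that of one tree.

## 5 Relevance of the Hypotheses

### 5.1 The size of the final cells

**Proposition 1.** *Let $q_n\to\infty$, and suppose that $\nu_n/a_n$ does not tend to zero. Let $m(\mathbf x)=\sum_j\mathbf x^{(j)}$ in H1, and let the entries be missing independently with probability $c$. If $\sigma,c>0$ are small enough, then for every fixed $M$ the forest is not consistent in probability.*

**Proof.** Pass to a subsequence on which $\nu_n\ge\delta a_n$ for some $\delta>0$. It suffices to find $\theta>0$ such that, with probability tending to one, every final node holds at least $\theta a$ observations. The forest then takes at most $\theta^{-M}$ values. Since $m(\mathbf X)$ has a density bounded by $1$,

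$$\mathbb P\big[|m_{M,n}(\mathbf X)-m(\mathbf X)|\le\xi\big]\le2\xi\theta^{-M}+o(1),$$

which rules out consistency.

For those $n$ with $q_n\ge\delta a/5$, any $\theta\le\delta/5$ works. So assume $q_n<\delta a/5$.

Fix $\eta>0$. In any node, $I(A)$ differs from $\{i:\mathbf X_i\in A\}$ only by incomplete observations. Apply Lemma 2 to indicators of boxes, with $\ell=v$ and $\ell=v\,m(\mathbf X)$, and the law of large numbers to $1-C_i$, $|\varepsilon_i|$ and $Y_i^4$. If $\sigma$ and $c$ are small, then with probability tending to one, all nodes and all their candidate children satisfy

$$\Big|\frac{\widehat N(A)}a-\operatorname{vol}(A)\Big|\le\eta,\qquad
\Big|\frac1a\sum_{i\in I(A)}Y_i-\int_Am\Big|\le\eta,$$

and moreover $\frac1a\sum_iY_i^4\le(p+1)^4$.

Take $\eta$ small in terms of $\delta$ and $p$. A node that is split holds more than $\delta a$ observations, so its volume and all its sides are at least $\delta/2$. Halving it in any direction gives two boxes of volume at least $\delta/4$, on which the averages of $m$ differ by at least $\delta/4$. With any assignation, each half holds at least $\delta a/5$ observations, and the two mean responses differ by at least $\delta/5$. This split is admissible, so the chosen split has $L_n\ge(\delta/5)^4$.

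Suppose that the smaller child of the chosen split holds $ya$ observations. By the fourth-moment bound, both children have mean at most $(p+1)y^{-1/4}$ in absolute value. Then (1) gives $L_n\le4(p+1)^2\sqrt y/\delta$. Hence $y$ is bounded below in terms of $\delta$ and $p$. ∎

### 5.2 The presence of complete observations

**Proposition 2.** *Let $p=2$, $\texttt{mtry}=1$, $a_n=n$ without replacement, $q_n\to\infty$ and $\nu_n/n\to0$. There is a model satisfying H1 and the first sentence of H2, with $\pi_n=0$, in which the forest is not consistent in probability for any fixed $M$.*

**Proof.** Put $\gamma=10^{-4}$ and $\eta=10^{-8}$. Independently of $(\mathbf X,Y)$, hide only $\mathbf X^{(2)}$ with probability $\gamma$, and only $\mathbf X^{(1)}$ otherwise. An observation has *type $h$* if its $h$-th entry is hidden.

Let $u:[0,1]\to\{-1,1\}$ alternate on the four quarters of the interval, and call $U_i=u(\mathbf X_i^{(2)})$ the *sign* of observation $i$. Choose a continuous $m(\mathbf x)=m_2(\mathbf x^{(2)})$ and $\sigma>0$ such that $\mathbb E(Y-U)^2<\eta$. With probability tending to one:

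- $\sum_i(Y_i-U_i)^2\le\eta n$, and at most $2\gamma n$ observations have type 2;
- each quarter in direction 2 contains at least $n/5$ observations of type 1;
- each half in direction 1 contains at least $\gamma n/5$ observations of type 2 of each sign.

We work on this event, with $n$ large.

*One split.* Fix $\alpha>0$. Suppose that a node holds at least $\alpha n$ observations of each sign and draws direction $h$. Suppose also that some split in this direction separates the signs with at most $D$ exceptions, where $\eta n+D\le\alpha n/200$.

That split is admissible. Comparing with the values $\pm1$ on its children, we find that the fitted values $F_i$ of the chosen split satisfy

$$\sum_{i\in I(A)}(U_i-F_i)^2\le\big(2\sqrt{\eta n}+2\sqrt D\big)^2\le\alpha n/25 .$$

So for each $s=\pm1$, one child has mean within $1/5$ of $s$. Call it the child of sign $s$. At most $\alpha n/81$ observations go to the child of the opposite sign, so both children hold more than $q_n$ observations.

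The response of an observation of type $h$ is then at least as close to the mean of its own child as to the other mean. Otherwise, moving that observation would give a better admissible split. Consequently,

$$sY_i\ge-1/5\quad\text{for every observation of type $h$ in the child of sign $s$.} \tag{5}$$

*Two splits.* With probability $8^{-M}$, every tree draws direction 1 at the root and direction 2 at both of its children. All the trees then share these splits.

At the root, the argument above applies with $\alpha=2/5$ and $D=2\gamma n$. One child $A$ contains a half of the square in direction 1. Let $s$ be its sign. By (5), its observations of type 1 and sign $-s$ have $|Y_i-U_i|\ge4/5$, so there are at most $2\eta n$ of them.

In $A$, a split in direction 2 can put all observations of type 1 on one side, together with exactly those of type 2 that have sign $s$. So the argument applies again, with $\alpha=\gamma/5$ and $D=2\eta n$. Let $A'$ be the child of $A$ of sign $s$. By the two applications of (5), all its responses satisfy $sY_i\ge-1/5$. Hence $s\,m_{M,n}\ge-1/5$ on $A'$.

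The two splits lose at most $2n/81<n/5$ observations of sign $s$. Thus $A'$ retains observations of type 1 from both quarters where $u=s$, and so it spans the quarter between them. It therefore contains a rectangle of area $1/8$ on which $u=-s$. By Markov's inequality, $|m-u|\le1/5$ outside an area of at most $25\eta$. We conclude that

$$\liminf_n\mathbb P\big[|m_{M,n}(\mathbf X)-m(\mathbf X)|\ge3/5\big]\ge8^{-M}/9 .\qquad∎$$

## 6 Conclusions

Because the assignations use the responses, the law of the observations inside a cell is hard to describe. The proof never needs that law. Free assignation brings the training error down to $\pi_n\sigma^2$, and a tree with $o(a_n)$ leaves can reach this level on the complete observations only by approximating $m$. When $q_n\to\infty$, the forest is consistent for all models satisfying H1 and H2 if and only if $\texttt{nodesize}/a_n\to0$.
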